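# Backdoor Certificates Without Sampling: Exact Smoothing of Ridge Regression and Hardness for SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RAB defense of Weber et al. certifies a classifier against backdoor attacks by adding Gaussian noise to its training features. The certificate depends on a vote probability, which is normally estimated by training many models. Weber et al. compute it exactly for $K$-nearest neighbors ($K$-NN), where each training point can be treated separately. We ask whether a model that is fitted to all the noisy features at once can be smoothed exactly, and show that ridge regression can. A deterministic algorithm computes its certified radius to $m$ bits in time polynomial in $m$, the size of the dataset and the signal-to-noise ratio. The dimension is unrestricted, and the labels and the test input may be noised as well. Sampling can need exponentially many models to reach the same radius. In contrast, if the square loss is replaced by the hinge loss, approximating the radius within any constant factor is NP-hard. The same hardness holds for $K$-NN once the test input is noised.

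## 1. Introduction

A model trained on untrusted data is exposed to *backdoor attacks*, in which a pattern planted in the training set later controls predictions. Weber, Xu, Karlaš, Zhang and Li [1] proposed RAB, a certified defense based on randomized smoothing [2]. RAB trains on a noisy copy of the dataset and returns the most likely prediction. If this prediction has probability $q$ in a binary task, then it survives every change to the training features of Euclidean norm below $\sigma\Phi^{-1}(q)$. Here $\sigma$ is the noise level and $\Phi$ is the standard normal distribution function.

The difficulty lies in finding $q$. Estimating it from $N$ trained models is expensive, and caps the radius at $\sigma\sqrt{2\ln N}$ however robust the classifier is. Recent frameworks cover richer attacks and randomizations, but still sample models when training is randomized [3], [4]. Weber et al. found one exception. For $K$-NN, the distances from the test input to the noisy training points are independent, so dynamic programming gives $q$. This suggests a question: *Can a model that is fitted to the noisy features be smoothed exactly, or is $K$-NN an isolated case?*

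Even for ridge regression, the independence argument fails. With $n$ examples in dimension $d$, a matrix inverse couples all $nd$ noise variables. The vote is the sign of a polynomial in them of degree up to $2d-1$. The classical exact formulas for such estimators are infinite series in polynomials of matrix arguments [5], [6].

Our **first contribution** is a formula for the law of the trained classifier, in which the data enter through a fixed number of quadratic forms and one polynomial of degree six. Our **second contribution** turns this formula into a polynomial-time algorithm. Our **third contribution** shows that two closely related problems are intractable.

**Summary of Technical Contributions.**

- We derive the density of the direction learned by ridge regression from an arbitrary feature matrix plus Gaussian noise (Theorem 1).
- We compute the smoothed ridge classifier and its radius in deterministic polynomial time, with or without label noise and test noise (Theorem 2).
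- We prove that the radius is NP-hard to approximate for the linear support vector machine (Theorem 3) and for $K$-NN with test noise (Theorem 4).

| Base classifier | Noise on training features | Noise also on the test input |
|---|---|---|
| $K$-NN | polynomial time [1] | **NP-hard to approximate** |
| Ridge regression | **polynomial time** | **polynomial time** |
| Linear SVM | **NP-hard to approximate** | **NP-hard to approximate** |

**Outline.** Sections 2 and 3 set up the problem. Sections 4 and 5 treat ridge regression, Section 6 gives the hardness results, and Section 7 compares the algorithm with sampling. Sections 8–10 cover related work, limitations and conclusions. Complete proofs are in the appendices.

## 2. Background

### 2.1 Randomized smoothing

Let $h:\mathbb R^D\to\{\pm1\}$ be measurable and not almost everywhere constant, and let $g$ be a standard Gaussian vector. Gaussian smoothing certificates rest on the following result.

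**Fact 1** ([2], [7]). *The function $\rho(p)=\Phi^{-1}\big(\mathbb P(h(p+g)=1)\big)$ is 1-Lipschitz.*

RAB takes $p$ to be the training features and $h$ to be training followed by prediction.

### 2.2 Monte Carlo certification

Even when all $N$ sampled models agree, the binomial lower confidence bound on $q$ at error level $\delta\le 1/2$ is only $\delta^{1/N}\le 1-1/(2N)$. Since $\Phi(-t)\le \frac12e^{-t^2/2}$ for $t\ge0$, the reported radius is at most $\sigma\sqrt{2\ln N}$. For the values $N=1000$ and $\delta=0.001$ used in [1], it is below $2.47\sigma$.

## 3. Threat Model and Method Overview

### 3.1 Notation

The rows $x_i$ of $M\in\mathbb R^{n\times d}$ are the training features, $y\in\mathbb R^n$ is the label vector, and $x\in\mathbb R^d$ is the test input. We assume $n,d\ge2$. Labels are usually $\pm1$. We write $|\cdot|$ for the Euclidean and Frobenius norms.

For $\lambda>0$, the *ridge classifier* trained on $(X,y)$ predicts $\operatorname{sign}(x\cdot\hat\theta)$, where
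$$\hat\theta=\arg\min_\theta\ |y-X\theta|^2+\lambda|\theta|^2=(X^\top X+\lambda I)^{-1}X^\top y .$$

Let $G,g,g'$ have independent standard Gaussian entries. For a base classifier $h$ and noise levels $\sigma>0$ and $\tau,\nu\ge0$, put
$$q=\mathbb P\big(h(x+\tau g,\ M+\sigma G,\ y+\nu g')=1\big),\qquad \rho=\Phi^{-1}(q).$$
The smoothed classifier predicts $\operatorname{sign}\rho$.

The exact algorithm of [1] has $\tau=\nu=0$. For neural networks, [1] also adds a hash-seeded Gaussian vector to the test input. We model this *test-time augmentation* by $\tau=\sigma$.

### 3.2 Threat Model and the Goal of Certification

The attacker adds $\Delta$ to $M$, adds a trigger $\Omega$ to $x$, and flips $\ell$ of the $\pm1$ labels. By Fact 1, the smoothed prediction is unchanged whenever
$$\frac{|\Delta|^2}{\sigma^2}+\frac{|\Omega|^2}{\tau^2}+\frac{4\ell}{\nu^2}<\rho^2. \tag{1}$$
A component with noise level zero is held fixed, and its term is omitted. The value $\rho$ may be computed on either the clean or the poisoned data. For attacks on the features alone, (1) gives the RAB radius $\sigma|\rho|$.

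By *exact smoothing* we mean computing $\rho$ deterministically to within $2^{-m}$, at a cost polynomial in $m$. The cost may also depend polynomially on the input length and on the signal-to-noise ratio
$$S=|M|/\sigma+|x|/\tau+|y|/\nu,$$
where terms with zero denominator are again omitted. For bounded features and constant noise levels, $S=O(\sqrt{nd})$.

### 3.3 Method Overview

We integrate over the outcome of training. Once the learned direction and its scores on the training set are fixed, the normal equations are linear in the remaining noise. That noise can therefore be averaged in closed form. What remains is an integral over spheres, which we reduce to moments of a fixed number of quadratic forms.

## 4. The Law of a Ridge Classifier Trained on Noisy Features

### 4.1 Preliminaries

By rescaling, take $\sigma=1$ and let the label vector be a unit vector $e$. Let $X=M+G$. Almost surely $\hat\theta\ne0$, and we define
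$$b=\hat\theta/|\hat\theta|,\qquad a=Xb.$$
For any $a\in\mathbb R^n$ with $a\cdot e>0$, put
$$\gamma=|a|^2+\lambda,\quad t=\frac{a\cdot e}{\gamma},\quad r=e-ta,\quad u=\frac r{|r|},\quad v=\frac{(I-uu^\top)a}{\sqrt\gamma}. \tag{2}$$
Here $r\neq0$ because $r\cdot e\ge\lambda/\gamma$. Finally, for arbitrary vectors $b,u,v$, define
$$\Gamma(b,u,v)=\mathbb E\Big[b^\top\operatorname{adj}\big(\lambda I+X^\top(I-uu^\top-vv^\top)X\big)\,b\Big].$$
The expectation is over $X$ with $b,u,v$ held fixed, and $\operatorname{adj}$ denotes the adjugate.

### 4.2 The Density

**Theorem 1.** *On $\mathbb S^{d-1}\times\{a:a\cdot e>0\}$, with respect to surface measure times Lebesgue measure, the pair $(b,a)$ has density*
$$(2\pi)^{-(n+d-1)/2}\Big(\frac t{|r|}\Big)^{d-1}\exp(-Q/2)\ \Gamma(b,u,v),$$
*where*
$$Q=|a-Mb|^2+|M^\top u|^2-(u^\top Mb)^2 .$$

*Proof (sketch).* The matrices that produce $(b,a)$ are those with $Xb=a$ and $X^\top u$ parallel to $b$. They form an affine space. We change variables from $X$ to $(b,a)$ and a point of this space. Averaging the Jacobian over the space gives $\Gamma$. See Appendix A.1. ∎

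Two features of the formula matter for computation.

- The factor $\Gamma$ is the only remaining average over $G$. It is a polynomial of degree at most six in $(b,u,v)$ for every $n$ and $d$, and its coefficients can be computed exactly (Lemma A.1).
- The other factors depend on the high-dimensional vectors only through a fixed number of linear and quadratic forms, whatever the rank of $M$.

## 5. Exact Smoothing for Ridge Regression

### 5.1 Binary Classification

**Theorem 2.** *Let $M$, $x\ne0$, $y\ne0$, $\lambda,\sigma>0$ and $\tau,\nu\ge0$ be rational. For the ridge classifier, a deterministic algorithm computes $q$ and $\rho$ to within $2^{-m}$ in time polynomial in $m$, $S$ and the bit length of the input.*

*Proof (sketch).* In polar coordinates, Theorem 1 expresses $q$ as an integral over at most three scalars and three unit vectors. We cut the range of the scalars into polynomially many boxes. On each box we approximate the integrand, apart from $\Gamma$, by a polynomial in eleven quantities. Each resulting term is a moment of at most fourteen forms of degree at most two, and can be read off a generating function. See Appendix A.2. ∎

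With $\tau,\nu>0$, the algorithm yields the full certificate (1). This covers poisoned features, flipped labels and the test trigger together, and it has no probability of failure.

### 5.2 Several Classes

Suppose that ridge regression is run on one-hot labels for $C$ nonempty classes, with $\nu=0$. The difference of two class scores is the ridge score for the difference of their label vectors. Theorem 2 therefore gives the probability $\pi_c$ that class $c$ outscores a candidate class $A$.

The values $p_A=1-\sum_{c\ne A}\pi_c$ and $p_B=\max_{c\ne A}\pi_c$ are then valid inputs to the multiclass certificate [1, Corollary 1]. They overestimate the probability that $A$ loses by a factor of at most $C-1$.

## 6. Hardness for Other ML Models

In this section $\sigma=1$ and $\nu=0$. The hard instances have integer entries bounded by a polynomial in $nd$, so their signal-to-noise ratio is polynomial.

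### 6.1 Support Vector Machines

For labels $\pm1$ and $\lambda=1$, ridge regression minimizes $|\theta|^2+\sum_i(1-y_i\,x_i\cdot\theta)^2$. The linear SVM minimizes $|\theta|^2+\sum_i(1-y_i\,x_i\cdot\theta)_+$ and predicts in the same way.

**Theorem 3.** *Let $\tau\in\{0,1\}$. For every constant $c\ge1$, it is NP-hard to approximate the certified radius $|\rho|$ of the smoothed linear SVM within a factor $c$.*

*Proof (sketch).* On well-separated data, the SVM points toward the shortest vector in the convex hull of the $y_ix_i$. Moving a convex combination with weights $p$ by a fixed amount costs the attacker about $1/|p|$. We arrange that the useful weights form a polytope on which $|p|$ can be large only if a Label Cover instance has a good labeling. Scaling the data transfers the gap to $\rho$. See Appendix B.1. ∎

### 6.2 K-Nearest Neighbors

Weber et al. introduce two optimizations: test-time augmentation, and exact evaluation for $K$-NN. With the augmentation modeled as independent noise, they cannot be combined efficiently unless P = NP.

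**Theorem 4.** *Let $\tau=1$ and let $K$ be part of the input. For every constant $c\ge1$, it is NP-hard to approximate $|\rho|$ for the smoothed binary $K$-NN classifier within a factor $c$. This remains true when distances are quantized into polynomially many levels, as in [1].*

*Proof (sketch).* Repeating each training point many times makes the training set expensive to change. Moving the test input then flips the vote only if many inequalities of a linear system can be satisfied at once. See Appendix B.2. ∎

## 7. Comparison with Monte Carlo Certification

The following family shows that the radius found by Theorem 2 can lie far beyond the reach of sampling.

**Proposition 1.** *Let $d\le n$, $y\in\{\pm1\}^n$ and $M=[\,y\ \ W\,]$, where $W$ has operator norm at most $\sqrt n$. Let $x=(1,0,\dots,0)$, $\lambda=64n$, $\sigma=1$, $\tau=0$ and $\nu\in\{0,1\}$. Then the ridge classifier has $1-q\le4\exp(-2n/225)$. In particular, $\rho=\Omega(\sqrt n)$.*

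The proof is in Appendix A.3. For $\nu=1$, condition (1) now covers an attacker who flips the labels of a constant fraction of the examples and adds a unit-norm pattern to each. Theorem 2 computes the radius in time polynomial in $n$. By Section 2.2, Monte Carlo certification needs $\exp(\Omega(n))$ models to certify any constant fraction of it.

## 8. Related Work

**Certified defenses against poisoning.** The closest results are the exact $K$-NN algorithm of [1] and the label-flipping defense of Rosenfeld et al. [8]. The latter avoids sampling for least squares by means of a Chernoff bound. It keeps the features fixed, so that the score is linear in the random labels. Rose and Oprea [3] and Saxena et al. [4] give joint training and test certificates for general randomizations. Joint certificates such as (1) are thus known, and our contribution is the evaluation of $\rho$. Partition ensembles [9] are certified deterministically, but for a different classifier and in terms of the number of changed examples.

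**Distributions of estimators.** Least squares with a noncentral Gaussian design arises in the theory of instrumental variables. Phillips [5] and Hillier [6] give exact densities there as series in polynomials of matrix arguments. We know of no earlier polynomial-time evaluation in unrestricted dimension. Deriving an estimator's density from its first-order condition, as in Theorem 1, is a classical method [10], [11].

**Deterministic integration.** Computing moments of a few quadratic forms from a determinant is an idea used by Barvinok [12] and by Hillier, Kan and Wang [13]. Lemma A.2 is a variant of it. The identity in Lemma A.1 is a form of the duality for averaged characteristic polynomials with a source [14]. The general counting algorithm of De and Servedio [15] runs in polynomial time for threshold functions of fixed degree and for fixed accuracy. Here the degree grows with $d$, and the radius can require exponentially small error.

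**Complexity of attacks.** Biggio et al. [16] poison SVMs by local search. Our reduction uses the standard convex hull description of the SVM [17]. Barceló et al. [18] prove that finding a nearest counterfactual for unsmoothed $K$-NN is W[1]-hard in $K$. Theorem 4 is a related gap result that also allows the training set to move. It builds on the known hardness of maximum feasible subsystems [19].

## 9. Limitations

The running time in Theorem 2 is a polynomial of high degree, and we have not implemented the algorithm. The dependence on the signal-to-noise ratio is polynomial in $S$, not in $\log S$. Our linear models have no separate intercept, although a constant feature can be added and noised like the others. For more than two classes we obtain bounds rather than the exact radius. The hardness results concern worst-case data.

## 10. Discussion and Conclusion

Exact smoothing does not require a learner that treats its training points separately. Ridge regression couples all of them, yet its backdoor certificate can be computed in polynomial time under feature, label and test noise. Convexity and linearity do not explain this, since the same problem is hard for the SVM. A natural next step is to turn Theorem 1 into a numerical method fast enough for deployment.

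## Appendix A. Proofs for Ridge Regression

### A.1 Proof of Theorem 1

**Parametrization.** Suppose $X^\top e\ne0$, and write $\hat\theta=tb$ with $t>0$. With $a=Xb$ and $r=e-ta$, the normal equations read
$$X^\top r=\lambda tb. \tag{3}$$
Their component along $b$ says $a\cdot r=\lambda t$. This is equivalent to $t=a\cdot e/\gamma$, in agreement with (2). The other components say that $X^\top u$ is parallel to $b$.

Choose matrices $B$ and $U$ whose columns are orthonormal bases of $b^\perp$ and $u^\perp$, locally smooth in $b$ and $a$. Then $X$ produces $(b,a)$ if and only if
$$X=ab^\top+UWB^\top\quad\text{for some }W\in\mathbb R^{(n-1)\times(d-1)}. \tag{4}$$
So (4) parametrizes the full-measure set $\{X:X^\top e\ne0\}$ bijectively. The measure $db\,da\,dW$ does not depend on the choice of bases.

**Jacobian.** Dots denote first-order variations, so $\dot b\perp b$. We use the orthonormal coordinates $(\dot Xb,\ B^\top\dot X^\top u,\ U^\top\dot XB)$ for $\dot X$. Differentiating $Xb=a$, (3) and (4) gives
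$$\dot Xb=\dot a-X\dot b=:\eta,$$
$$|r|\,B^\top\dot X^\top u=\lambda tB^\top\dot b-B^\top X^\top\dot r,$$
$$U^\top\dot XB=\dot W+(\text{terms linear in }\dot a,\dot b).$$
The substitution of $\eta$ for $\dot a$ has determinant one. In the variables $(\eta,B^\top\dot b,\dot W)$, the differential is block triangular, and its first and third diagonal blocks are identities.

To find the middle block, set $\eta=0$, so that $\dot a=X\dot b$. By (3), $r\cdot\dot a=\lambda t\,b\cdot\dot b=0$. Hence
$$\dot t=\frac{(r-ta)\cdot\dot a}{\gamma}=-\frac{t\,a\cdot\dot a}{\gamma},\qquad \dot r=-t\dot a-\dot t\,a=-t\Big(I-\frac{aa^\top}\gamma\Big)X\dot b .$$
Since $XB=UW$, the Jacobian is
$$\Big(\frac t{|r|}\Big)^{d-1}\det\Big(\lambda I+W^\top U^\top\Big(I-\frac{aa^\top}\gamma\Big)UW\Big). \tag{5}$$
It is positive because $|a|^2<\gamma$.

**Averaging over $W$.** In the same coordinates,
$$|X-M|^2=|a-Mb|^2+|B^\top M^\top u|^2+|W-U^\top MB|^2=Q+|W-U^\top MB|^2.$$
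Integrating over $W$ therefore leaves $(2\pi)^{-(n+d-1)/2}\exp(-Q/2)$ times the mean of (5) at $W=U^\top(M+G)B$. Finally,
$$UU^\top(I-aa^\top/\gamma)UU^\top=I-uu^\top-vv^\top,$$
and $\det(B^\top HB)=b^\top\operatorname{adj}(H)\,b$ for every symmetric $H$. So the mean of the determinant is $\Gamma(b,u,v)$. ∎

### A.2 Proof of Theorem 2

We begin with two auxiliary lemmas.

**Lemma A.1.** *The function $\Gamma$ is a polynomial of degree at most two in each of $b,u,v$. For rational $M$ and $\lambda$, its coefficients are rational and computable in polynomial time.*

*Proof.* Every minor of $H-pp^\top$ is affine in the entries of $pp^\top$. Applying this with $p=X^\top u$ and $p=X^\top v$ gives the degree bounds.

Next we claim that, for all matrices $\Lambda\in\mathbb R^{d\times d}$ and $P\in\mathbb R^{n\times n}$,
$$\mathbb E\det(\Lambda+X^\top PX)=\sum_{k\ge0}k!\,[s_1^ks_2^k]\det\begin{pmatrix}\Lambda+s_1I&M^\top\\-PM&I+s_2P\end{pmatrix}, \tag{6}$$
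where $[s_1^ks_2^k]$ extracts a coefficient. By continuity we may assume that $P$ is invertible. Then $\det(\Lambda+X^\top PX)=\det P\cdot\det(A+E)$, with
$$A=\begin{pmatrix}\Lambda&M^\top\\-M&P^{-1}\end{pmatrix},\qquad E=\begin{pmatrix}0&G^\top\\-G&0\end{pmatrix}.$$
Expand $\det(A+E)$ into minors of $E$ times complementary minors of $A$. A nonzero minor of $E$ is, up to sign, a product of two minors of $G$. Its mean vanishes unless these two use the same rows and columns, as one sees by negating a row or column used by only one of them.

In the remaining case, the minor of $E$ is principal and equals $(\det G_{I,J})^2$ for some $|I|=|J|=k$. Its mean is $k!$. The complementary minors of $A$ for all such $I,J$ sum to $[s_1^ks_2^k]\det(A+\operatorname{diag}(s_1I,s_2I))$. Multiplying the lower block row by $P$ proves (6).

The right side of (6) is computable by interpolation in $s_1,s_2$. Since $b^\top\operatorname{adj}(H)b=\det(H+bb^\top)-\det H$, we can evaluate $\Gamma$ exactly at integer points. A polynomial of degree at most six is determined by its values at the nonnegative integer points with coordinate sum at most six. There are $O((n+d)^6)$ such points, so a second interpolation gives the coefficients. ∎

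**Lemma A.2.** *Fix $s$. Let $b$ be uniform on $\mathbb S^{d-1}$. Independently of $b$, let either*

1. *$e$ be the first coordinate vector of $\mathbb R^n$ and $z$ a uniform unit vector in $e^\perp$, or*
2. *$(e,z)$ be a uniform orthonormal pair in $\mathbb R^n$.*

*Let $f_1,\dots,f_s$ be rational polynomials of total degree at most two, each homogeneous in $b$, in $e$ and in $z$. Put $P=\prod_j f_j^{k_j}$. Then $\mathbb EP$ and $\mathbb E[\mathbf 1_{\{b_1>0\}}P]$ can be computed to within $2^{-k}$ in time polynomial in $k$, $n$, $d$, $\sum_jk_j$ and the bit length of the $f_j$.*

*Proof.* Write $J=\sum_jk_j$.

*Gaussian vectors.* First let the three vectors be independent standard Gaussians. Condition on $\xi=b_1$ and collect the other coordinates in $g$. Write $\sum_jt_jf_j=g^\top Ag+w\cdot g+c$ with $A$ symmetric. Here $A,w,c$ are linear in $(t_1,\dots,t_s)$ and polynomial in $\xi$. For small $t_j$, the Gaussian integral gives
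$$\mathbb E\Big[\exp\sum_jt_jf_j\ \Big|\ \xi\Big]=\exp\Big(c+\sum_{l\ge1}\frac{\operatorname{tr}\big((2A)^l\big)}{2l}+\frac12\sum_{l\ge0}w^\top(2A)^lw\Big).$$
Expand this to total degree $J$ in the $t_j$. There are only $s+1$ variables, so the expansion takes polynomially many operations on rationals of polynomial length. The coefficient of $\prod_j t_j^{k_j}/k_j!$ is $\mathbb E[P\mid\xi]$, a polynomial in $\xi$. We integrate it using the moments of $\xi$ on the line or the half-line.

*Independent unit vectors.* The length of a Gaussian vector is independent of its direction. By homogeneity, it suffices to divide the Gaussian answer by moments of the lengths. These are explicit ratios of gamma values at half-integers, times powers of $\sqrt2$. Substituting the fixed $e$ and regarding $z$ as a vector in $\mathbb R^{n-1}$ settles case 1.

*Orthonormal pairs.* Let $e,z'$ be independent uniform unit vectors, and put $\chi=e\cdot z'$. Then $z'=\chi e+\sqrt{1-\chi^2}\,z$, where $(e,z)$ is a uniform orthonormal pair independent of $\chi$. Terms of odd degree in $z$ have mean zero. Hence $p(\chi)=\mathbb E[P(b,e,z')\mid\chi]$ is a polynomial of degree at most $2J$, and we need $p(0)$.

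The previous paragraph, applied with the additional form $e\cdot z'$, gives $\mathbb E[p(\chi)\chi^j]$ for $0\le j\le2J$. These values determine $p$ through the positive definite matrix $(\mathbb E\chi^{i+j})_{i,j\le 2J}$. Its entries, and those of its inverse, are rationals of polynomial length. Solving the system therefore loses only polynomially many bits. The same argument applies with the indicator. ∎

*Proof of Theorem 2.* Let $T$ be the sum of $m$, $S$ and the input length. We write "poly" for a quantity bounded by a fixed polynomial in $T$. Steps 1–5 compute $q$ to within $O(2^{-m})$, which suffices after increasing $m$ by a constant.

**Step 1: normalization.** Replace $(M,\lambda)$ by $(M/\sigma,\lambda/\sigma^2)$. Divide $x$ by $\tau$, or by $|x|$ if $\tau=0$, and treat $y$ likewise. This preserves $q$ and makes $\sigma=1$ and $\tau,\nu\in\{0,1\}$.

For orthogonal $U,V$, replacing $(x,M,y)$ by $(V^\top x,UMV,Uy)$ also preserves $q$. Using Householder reflections and sign changes, we make $x$ and $y$ positive multiples of the first coordinate vectors. By Fact 1, $q$ is 1-Lipschitz in the noised inputs. We may therefore round those inputs to rationals of polynomial length.

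**Step 2: polar coordinates.** Write the noisy label vector as $\varrho e$ with $|e|=1$. The direction $b$ does not depend on $\varrho$. Given $b$, the vote is $+1$ with probability
$$\psi(b)=\Phi(x\cdot b)\ \text{ if }\tau=1,\qquad \psi(b)=\mathbf 1_{\{b_1>0\}}\ \text{ if }\tau=0.$$
Ties have probability zero by Theorem 1.

Write $a=\alpha e+\beta z$, where $\alpha,\beta>0$ and $z$ is a unit vector orthogonal to $e$. Put $\kappa^2=(\beta^2+\lambda)^2+\alpha^2\beta^2$. Then (2) becomes $\gamma=\alpha^2+\beta^2+\lambda$ and
$$\frac t{|r|}=\frac\alpha\kappa,\qquad u=\frac{(\beta^2+\lambda)e-\alpha\beta z}{\kappa},\qquad v=\frac{\beta\sqrt\gamma}{\kappa^2}\big(\alpha\beta e+(\beta^2+\lambda)z\big). \tag{7}$$
For $\nu=1$, Theorem 1 gives
$$q=c_0\iiint_{(0,\infty)^3}\mathbb E\Big[\psi(b)\ \omega\ \beta^{n-2}(\alpha/\kappa)^{d-1}\exp(-Q/2)\ \Gamma(b,u,v)\Big]\,d\alpha\,d\beta\,d\varrho. \tag{8}$$
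Here $(b,e,z)$ is distributed as in case 2 of Lemma A.2, and
$$c_0=\frac{\operatorname{area}(\mathbb S^{d-1})\operatorname{area}(\mathbb S^{n-2})}{(2\pi)^{(n+d-1)/2}},\qquad \omega=\frac{\operatorname{area}(\mathbb S^{n-1})}{(2\pi)^{n/2}}\,\varrho^{n-1}\exp\big(-|\varrho e-y|^2/2\big).$$
For $\nu=0$, we omit $\omega$ and the integral over $\varrho$, and use case 1. The constants can be computed to any precision in polynomial time.

**Step 3: truncation.** Without $\psi$, the integrand of (8), including $c_0$, is a probability density. We have $\alpha,\beta\le|X|$ and $\varrho\le|y|+|g'|$. By Gaussian concentration, there is a power of two $R=\mathrm{poly}$ such that the mass outside $(0,R]^3$ is at most $2^{-m}$.

Inside this cube, the integrand is at most $2^{\mathrm{poly}}$. Indeed, $\kappa\ge\lambda$ and $Q\ge0$. Also $0\preceq I-uu^\top-vv^\top\preceq I$, so $0\le\Gamma\le\mathbb E(\lambda+|X|^2)^{d-1}$.

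We may therefore discard the region $\min(\alpha,\beta)<2^{-k_0}$, for a suitable $k_0=\mathrm{poly}$, at a further cost of $2^{-m}$. The rest splits into polynomially many boxes
$$[\alpha_0,2\alpha_0]\times[\beta_0,2\beta_0]\times[0,R].$$
On each box, $\gamma$ and $\kappa^2$ vary by a factor of at most 16.

**Step 4: polynomial approximation.** Fix a box, and consider the eleven quantities
$$\alpha,\ \beta,\ \varrho,\ x\cdot b,\ y\cdot e,\ e^\top Mb,\ z^\top Mb,\ |Mb|^2,\ |M^\top e|^2,\ e^\top MM^\top z,\ |M^\top z|^2 .$$
All are bounded by poly. Call a function *tame* if, given $k$, we can compute in time polynomial in $T$ and $k$ a rational polynomial in these quantities that is uniformly within $2^{-k}$ of it. Taking $k=0$ shows that a tame function is bounded by $2^{\mathrm{poly}}$.

Tameness survives a bounded number of the following operations:

- sums, products, and powers with exponent at most poly;
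- $f\mapsto\exp f$ and $f\mapsto\Phi(f)$, when $|f|\le\mathrm{poly}$;
- $f\mapsto f^{-1/2}$, when $c\le f\le16c$ for a known rational $c>0$ of polynomial length.

To see this, first replace the outer function by a rational polynomial of degree and bit length polynomial in $T$ and $k$. Use the Taylor series in the second case, and the binomial series in $1-f/(16c)\in[0,15/16]$ in the third. Within distance one of the range of its arguments, this polynomial has Lipschitz constant $2^{\mathrm{poly}(T,k)}$. So it suffices to substitute approximations of the arguments that are accurate to polynomially many bits. The expanded result has polynomial size because the number of variables is fixed.

It follows that $1/\kappa$ and $\sqrt\gamma=\gamma\cdot\gamma^{-1/2}$ are tame. Hence so are the coefficients of $e$ and $z$ in (7). The function $Q$ is a polynomial of bounded degree in these coefficients and the eleven quantities, and $0\le Q\le\mathrm{poly}$. Thus $\exp(-Q/2)$ is tame. So are $\omega$, $\beta^{n-2}(\alpha/\kappa)^{d-1}$ and $\Phi(x\cdot b)$.

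By Lemma A.1 and (7), $\Gamma(b,u,v)$ is a sum of polynomially many terms. Each is a tame function times a product of at most six coordinates of $b,e,z$.

**Step 5: integration.** Approximate the integrand of (8) uniformly to within $2^{-m}/(c_0R^3)$, keeping the factor $\mathbf 1_{\{b_1>0\}}$ if $\tau=0$. On each box, Step 4 gives polynomially many terms. Each is a rational multiple of a monomial in $\alpha,\beta,\varrho$, times powers of the eight forms and at most six coordinates.

We integrate the monomial exactly, and evaluate the expectation by Lemma A.2 with $s=14$. All multipliers are at most $2^{\mathrm{poly}}$, so polynomially many bits of each expectation suffice. Summing over the terms and boxes gives $q$.

**Step 6: the radius.** If $M=0$, then replacing $G$ by $-G$ negates $\hat\theta$, so $\rho=0$. Fact 1 therefore gives $|\rho|\le S$ for every $M$. On $[\Phi(-S-1),\Phi(S+1)]$, the derivative of $\Phi^{-1}$ is at most $\sqrt{2\pi}\exp((S+1)^2/2)$. We compute $q$ to $m+O(S^2+1)$ bits and invert $\Phi$ by bisection. ∎

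### A.3 Proof of Proposition 1

Write the noisy features as $[\,y+g\ \ \tilde W\,]$ and the noisy labels as $\tilde y=y+\nu g'$. Put $A=\lambda(\tilde W\tilde W^\top+\lambda I)^{-1}$. We have $\hat\theta=X^\top(XX^\top+\lambda I)^{-1}\tilde y$. By the Sherman–Morrison formula, $\hat\theta_1$ has the sign of
$$(y+g)^\top A\tilde y=y^\top Ay+\nu\,y^\top Ag'+g^\top A\tilde y .$$
By standard Gaussian norm bounds, each of the events $\|\tilde W\|_{\rm op}\le4\sqrt n$ and $|\tilde y|\le3\sqrt n$ fails with probability at most $\exp(-n/2)$.

On the first event, $\frac45I\preceq A\preceq I$, so $y^\top Ay\ge4n/5$. Given such a $\tilde W$, the second term is a centered Gaussian of variance at most $n$. Given $\tilde W$ and $\tilde y$ in both events, the third term is a centered Gaussian of variance at most $9n$. The probabilities that these terms are at most $-2n/5$ are bounded by $\exp(-2n/25)$ and $\exp(-2n/225)$. A union bound completes the proof. ∎

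## Appendix B. Proofs of Hardness

Both reductions use the following lemma, stated in the notation of Fact 1.

**Lemma B.1.** *Suppose $h$ equals $\varepsilon\in\{\pm1\}$ on the open ball of radius $R\ge\sqrt{2D}$ around $p$. Then $\varepsilon\rho(p)\ge R-\sqrt{2D}$.*

*Proof.* Markov's inequality gives $\mathbb P(|g|<\sqrt{2D})\ge1/2$. The Gaussian isoperimetric inequality then gives $\mathbb P(|g|<R)\ge\Phi(R-\sqrt{2D})$. ∎

Below, the norm of a perturbation is its total Euclidean norm over the training features and the test input.

### B.1 Proof of Theorem 3

**Label Cover.** An instance consists of a bipartite graph with $k$ left vertices of equal degree, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. A labeling satisfies $f$ if $\pi_f$ sends the label of its left end to the label of its right end. For every $\eta>0$, there is an alphabet for which it is NP-hard to distinguish the following cases [20], [21].

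- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most an $\eta$ fraction of the edges.

Take $1/\eta$ to be an integer, and put $R=k/\eta$. Consider weights $p_{v\ell}\ge0$, indexed by left vertices $v$ and labels $\ell$. For an edge $f$ with left end $v$, let $p_f(j)=\sum_{\ell:\pi_f(\ell)=j}p_{v\ell}$. Let $A$ be the matrix, with entries in $\{0,\pm1\}$, such that $Ap$ lists:

- the differences $\sum_\ell p_{v\ell}-\sum_\ell p_{v'\ell}$, for all left vertices $v,v'$;
- the differences $p_f(j)-p_{f'}(j)$, for all labels $j$ and all edges $f,f'$ with the same right end.

In the YES case, putting weight $1/k$ on each pair $(v,\ell)$ of a satisfying labeling gives $Ap=0$. In the NO case, we claim that
$$\textstyle\sum p_{v\ell}\le1\ \text{ and }\ |Ap|\le1/R\quad\Longrightarrow\quad|p|^2\le6\eta/k. \tag{9}$$

Under these hypotheses, every left vertex has total weight at most $1/k+1/R\le2/k$. Give $v$ a label of maximal weight, and call that weight $p_v^*$. At each right vertex, fix an incident edge $f$ and choose the label $j$ with probability at least $kp_f(j)/2$. An edge with left end $v$ is then satisfied with probability at least $k(p_v^*-1/R)/2$.

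Averaging over the edges gives $\eta\ge(\sum_vp_v^*-\eta)/2$. Hence $|p|^2\le(2/k)\sum_vp_v^*\le6\eta/k$, which proves (9).

**The dataset.** Put $s=10R^2$, $H=s^2$ and $L=2HR$. Choose the labels arbitrarily, and specify the features through the points $z_i=y_ix_i$:

- $R^2$ *anchor* points, each equal to $(H,\ s,\ 0)$;
- for each pair $(v,\ell)$, a *choice* point $(H+4,\ -1,\ LA_{v\ell})$, where $A_{v\ell}$ is the corresponding column of $A$.

The test input is $x=(0,\ 16HR,\ 0)$.

For any configuration of points, let $w=\sum_ic_iz_i$ be the shortest vector in their convex hull. Then $z_i\cdot w\ge|w|^2$, with equality when $c_i>0$. If $|w|^2\ge2$, the SVM solution is $\theta=w/|w|^2$. Indeed, all margins are at least one, and $2\theta=\sum_i(2c_i/|w|^2)z_i$ has coefficients in $[0,1]$ supported on points of margin one. This is the subgradient condition.

In every configuration below, all points have first coordinate at least 2. So the vote is the sign of the inner product of $w$ with the test input.

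**Small perturbations fail.** Consider a perturbation of norm $\epsilon\le R$. Some anchor moves by at most 1, so
$$|w|\le\sqrt{H^2+H}+1\le H+3/2.$$
The inner product of $w$ with the perturbed test input is thus within $2HR$ of $16HR\,w_2$.

Suppose the vote is not $+1$. Then $w_2\le1$. Let $p$ be the weights of the choice points in $w$, and let $\zeta$ be the total weight of the anchors. The second coordinate gives $\zeta s-1-R\le1$, so $\zeta\le3R/s$. By Cauchy–Schwarz, the first coordinate gives
$$H+\tfrac32\ge w_1\ge H+4(1-\zeta)-\zeta R-|p|\,\epsilon .$$
Since $\zeta(4+R)\le15R^2/s=3/2$, we get $|p|\,\epsilon\ge1$. The remaining coordinates give $L|Ap|\le|w|+R\le2H$, so $|Ap|\le1/R$.

As $|p|\le1$, the vote is $+1$ under every perturbation of norm below 1. In the NO case, (9) shows that it is $+1$ under every perturbation of norm below $\sqrt{k/(6\eta)}$, a number that is at most $R$.

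**An attack in the YES case.** Subtract 6 from the first coordinate of the $k$ choice points of a satisfying labeling. This perturbation has norm $6\sqrt k$. The mean of these points becomes $w^*=(H-2,-1,0)$. Every point satisfies $z_i\cdot w^*\ge|w^*|^2$; for the anchors, this is the inequality $2(H-2)\ge s+1$. So $w^*$ is the shortest vector of the hull.

Now apply a further perturbation of norm at most $\epsilon_0=1/(16H)$. The new shortest vector $w$ has $|w|\le|w^*|+\epsilon_0$, and lies within $\epsilon_0$ of a point $w'$ of the previous hull. Therefore
$$|w'-w^*|^2\le|w'|^2-|w^*|^2\le4\epsilon_0(|w^*|+\epsilon_0)\le\tfrac14 .$$
Hence $w_2<-1/4$, and the vote is $-1$.

**Scaling.** Multiply the features and the test input by $F=32H(n+1)d$. The conclusions above persist with all norms multiplied by $F$. The number $D$ of noised coordinates is at most $(n+1)d$, so $F\epsilon_0\ge\sqrt{2D}$.

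In the YES case, Lemma B.1 gives $\rho\ge0$ at the instance and $\rho\le0$ after the attack. By Fact 1,
$$0\le\rho\le6F\sqrt k.$$
In the NO case, for $\eta\le1/6$, Lemma B.1 gives
$$\rho\ge F\sqrt{k/(6\eta)}-F\ge F\sqrt k\,\big((6\eta)^{-1/2}-1\big).$$
For small enough $\eta$, this exceeds $6cF\sqrt k$. All entries are integers of polynomial magnitude. ∎

### B.2 Proof of Theorem 4

**A linear system.** We reduce from deciding whether a graph $(V,E)$ has an independent set of size $k$, where $1\le k\le|V|$. On $\mathbb R^V$, define the affine functions
$$f_v(\xi)=10\xi_v-9\quad(v\in V),\qquad f_{uv}(\xi)=11-10\xi_u-10\xi_v\quad(uv\in E).$$
Put $s=|E|+k$. At the indicator vector of an independent set of size $k$, exactly $s$ of these functions are at least 1.

Conversely, suppose that at least $s$ of them exceed $-1$ at some $\xi$. Let $U=\{v:f_v(\xi)>-1\}$. Every edge inside $U$ has $f_{uv}(\xi)<-1$, so $|U|$ exceeds the number of such edges by at least $k$. Deleting one end of each such edge leaves an independent set of size at least $k$.

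**The dataset.** Put $R=\lceil c\rceil|V|+2$, $H=2000R$ and $\epsilon_0=1/(40H)$. Let $J$ be the least odd integer above $4R^2/\epsilon_0^2$. For an affine function $f(\xi)=a\cdot\xi+a_0$, put
$$c_f=a_0+|a|^2/2,\qquad z_f=(a,\ H-c_f/H).$$
The training set has $J$ negative copies of $z_f$ for each function above. It also has $2sJ$ positive copies of $(0,H)$, which corresponds to $f=0$. Let $K=(2s-1)J$, and let the test input be the origin.

All $c_f$ are integers in $[0,111]$. For $x'=(\xi,\xi_0)$ with $|x'|\le R$,
$$|x'-z_f|^2=|\xi|^2+(H-\xi_0)^2-2f(\xi)+\Big(\frac{2c_f\xi_0}H+\frac{c_f^2}{H^2}\Big). \tag{10}$$
The last bracket has absolute value below $1/8$. All these distances are below $2H-1$, so moving either point by $\epsilon_0$ changes the squared distance by less than $1/8$.

**Small perturbations fail.** Under a perturbation of norm below $R$, fewer than $J/4$ training points move by more than $\epsilon_0$. Call the others *still*. At least $K$ positive points are still.

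Suppose that at most $s-1$ functions exceed $-1$ at the perturbed test input. By (10), every still copy of any other function is farther away than every still positive point. So at most $(s-1)J+J/4<K/2$ of the $K$ nearest neighbors are negative, and the vote is $+1$.

If there is no independent set of size $k$, this applies to all perturbations of norm below $R$. For every graph, it applies to perturbations of norm below $\epsilon_0$, since all $f_v$ then stay below $-1$.

**An attack.** Given an independent set $U$ of size $k$, move the test input to $(\mathbf 1_U,0)$. This perturbation has norm $\sqrt k$. After any further perturbation of norm below $\epsilon_0$, (10) shows that at least $sJ$ negative points are closer than every positive point. Since $sJ>K/2$, the vote is $-1$.

**Scaling.** Multiply all features by $F=80H(n+1)d$. They become integers of polynomial magnitude, and $F\epsilon_0\ge\sqrt{2D}$. As in Appendix B.1, Lemma B.1 and Fact 1 give $0\le\rho\le F\sqrt k$ if the independent set exists. Otherwise they give $\rho\ge F(R-1)>cF\sqrt k$.

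Every comparison used above is between squared distances below $(2HF)^2$ that differ by more than 1. The proof therefore also applies when squared distances are quantized into $(2HF)^2$ unit intervals and one unbounded interval. ∎
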